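\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\h}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Optimal Controls: Comparison of the Pre-committed, Na\"{\i}ve, and Equilibrium Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We compare the costs of the pre-committed, na\"{\i}ve, and equilibrium solutions of a mean-field linear-quadratic problem with deterministic coefficients. If the weights are nonnegative and the conditional expectation enters only the cost, then the equilibrium controller loses at most twice as much as the na\"{\i}ve one, relative to pre-commitment. The constant is sharp, and it becomes $2-2/N$ for $N$ planning periods. For nonnegative weights and continuous re-planning, we also determine the closure of the set of attainable cost triples, according to where the conditional expectation appears.

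\medskip
\noindent{\bf Key words.} mean-field linear-quadratic control, time-inconsistency, na\"{\i}ve strategy, equilibrium strategy, Riccati equation.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N80, 93E20.

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W(\cdot)$, with augmented filtration $\{\mathcal F_t\}$. Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. An {\it initial pair} $(t,\xi)$ consists of a time $t\in[0,T)$ and a square-integrable, $\mathcal F_t$-measurable random vector $\xi$ in $\R^n$. A {\it control} is a square-integrable, progressively measurable process $u(\cdot)$ in $\R^m$. We study the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\big\{AX+\bar A\E_t[X]+\tilde A\E[X]+Bu\big\}ds\\
&\quad+\big\{CX+\bar C\E_t[X]+\tilde C\E[X]+Du\big\}dW(s),\quad s\in[t,T],\\
X(t)&=\xi,
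\end{aligned}\right.
\end{equation}
with the cost functional
\begin{align}
J&=\E\Big[\int_t^T\Big(\ip{QX}{X}+\ip{\bar Q\E_t[X]}{\E_t[X]}+\ip{\tilde Q\E[X]}{\E[X]}+\ip{Ru}{u}\Big)ds\nonumber\\
&\qquad+\ip{GX(T)}{X(T)}+\ip{\bar G\E_t[X(T)]}{\E_t[X(T)]}+\ip{\tilde G\E[X(T)]}{\E[X(T)]}\Big].\label{cost}
\end{align}
All coefficients are deterministic, and their time argument is omitted.

Because of the operator $\E_t$, the minimization of \eqref{cost} is time-inconsistent. Wang--Yong \cite{WY} solved it in each of the three senses of Strotz \cite{Strotz}. The {\it pre-committed} controller keeps to the plan made at time $t$. The {\it na\"{\i}ve} controller re-plans all the time, always expecting the current plan to be kept. The {\it equilibrium} (or sophisticated) controller anticipates the later re-planning correctly. Inserting the three resulting state-control pairs into \eqref{cost} gives three numbers $J^*$, $\h J$ and $J^\dag$. We call $\h J-J^*$ and $J^\dag-J^*$ the {\it regrets}, and ask the following.

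\medskip
{\bf Problem (C).} Which relations among $J^*$, $\h J$ and $J^\dag$ hold regardless of the data? In particular, how much worse than the na\"{\i}ve controller can the equilibrium controller do?
\medskip

Mean-field linear-quadratic (LQ, for short) problems with expectation terms go back to Yong \cite{Yong13}. Equilibria in the presence of conditional expectations were studied by Hu--Jin--Zhou \cite{HJZ} and Yong \cite{Yong17}. Like \cite{WY}, these papers are concerned with constructing the solutions.

That sophistication can hurt is known from O'Donoghue--Rabin \cite{OR}, and Zhang \cite{Zhang} gave a continuous-time example in which the equilibrium is dominated by another control. For mean-variance models, different solutions were compared by Vigna \cite{Vigna} and Chen--Zhou \cite{CZ}; the latter showed that na\"{\i}ve policies in a Black--Scholes market are inefficient and riskier than equilibrium ones. For an LQ problem with a state-dependent target, Possama\"{\i}--Rodriguez Polo \cite{PR} found numerically that the equilibrium strategy beats the na\"{\i}ve one.

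The closest general results we know of concern present-biased agents on graphs. There a na\"{\i}ve agent can be exponentially inefficient (Kleinberg--Oren \cite{KO}), while a sophisticated agent can do worse than a na\"{\i}ve one by a factor arbitrarily close to the bias parameter, and no more (Kleinberg--Oren--Raghavan \cite[Theorem 2.1 and Claim 2.2]{KOR}). That factor is unbounded as the bias grows. We show that \eqref{state}--\eqref{cost} behaves differently. Our results are as follows.

\begin{enumerate}
\item[(i)] If the weights are nonnegative, $R$ is uniformly positive definite, and $\bar A=\bar C=0$, then at every initial pair
\begin{equation}\label{two}
0\le J^\dag-J^*\le 2\,(\h J-J^*).
\end{equation}
There is no restriction on the dimension, the horizon, or the size of $\bar Q$ and $\bar G$. With $N$ planning periods the constant is $2-2/N$. Both constants are sharp.

\item[(ii)] Variance penalties correspond to negative $\bar Q$ and $\bar G$. If nonnegativity of these two weights is relaxed to $Q+\bar Q\ge\alpha Q$ and $G+\bar G\ge\alpha G$, the sharp constant in \eqref{two} is $2\alpha/(2\alpha-1)$ for $1/2<\alpha\le1$. No finite constant exists for $0<\alpha\le1/2$.

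\item[(iii)] For nonnegative weights and continuous re-planning, we answer Problem (C) up to closure. If $\E_t$ appears only in the cost, \eqref{two} is the only constraint on the three nonnegative costs. If it appears only in the dynamics, the only constraint is $J^\dag\le\h J$. If it appears in both, there is none. The expectation terms make no difference to these answers.
\end{enumerate}

The proofs rest on the observation that both controllers solve the same deterministic LQ problem, except that they attach different prices to the noise they create. We test the first-order condition of one controller against the choice of the other. This kind of test is familiar from price-of-anarchy estimates (see Roughgarden \cite{Rough}), where the competitor is an optimum.

Section \ref{sec:main} contains the precise statements. Section \ref{sec:red} reduces them to deterministic problems, Section \ref{sec:proof} proves the comparison theorem, and Section \ref{sec:sharp} treats sharpness and the attainable costs. Two computations are deferred to the Appendix.

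\section{The Main Results}\label{sec:main}

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, ordered by the cone $\mathbb S^n_+$ of positive semi-definite ones. The following two assumptions are in force throughout.

\medskip
\noindent{\bf(H1)} The coefficients of \eqref{state} and the weights in \eqref{cost} are deterministic, measurable and bounded, and the weights are symmetric.

\medskip
\noindent{\bf(H2)} There are $\delta>0$ and $\alpha\in(0,1]$ such that $R\ge\delta I$ and
\[
Q\ge0,\quad Q+\bar Q\ge\alpha Q,\quad Q+\bar Q+\tilde Q\ge0,\qquad
G\ge0,\quad G+\bar G\ge\alpha G,\quad G+\bar G+\tilde G\ge0.
\]
Nonnegative weights satisfy these inequalities with $\alpha=1$.

\subsection{The Three Solutions}

We recall the solutions of \cite{WY} in a notation suited to comparing them. Put
\begin{align*}
(A_0,C_0,Q_0,G_0)&=(A+\bar A,\ C+\bar C,\ Q,\ G),\\
(A_1,C_1,Q_1,G_1)&=(A+\bar A,\ C+\bar C,\ Q+\bar Q,\ G+\bar G),\\
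(A_2,C_2,Q_2,G_2)&=(A_1+\tilde A,\ C_1+\tilde C,\ Q_1+\tilde Q,\ G_1+\tilde G).
\end{align*}
For bounded functions $\Theta(\cdot)$ in $\R^{m\times n}$ and $S(\cdot)$ in $\mathbb S^n$, let $\cL_i[\Theta,S]$ be the solution $M$ of
\begin{equation}\label{Lya}
\left\{\begin{aligned}
&\dot M+M(A_i+B\Theta)+(A_i+B\Theta)^\top M+(C_i+D\Theta)^\top S(C_i+D\Theta)+Q_i+\Theta^\top R\Theta=0,\\
&M(T)=G_i.
\end{aligned}\right.
\end{equation}
If $S\ge0$, substituting $\Theta=-(R+D^\top SD)^{-1}(B^\top M+D^\top SC_i)$ turns \eqref{Lya} into a deterministic Riccati equation. We denote its solution by $\cR_i[S]$ and the corresponding gain by $\Theta_i[S]$. The values of $\cL_i$ and $\cR_i$ at a time $r$ depend only on their arguments on $(r,T]$. We also set
\begin{align*}
\cA_\Psi S&=S(A+B\Psi)+(A+B\Psi)^\top S+(C+D\Psi)^\top S(C+D\Psi),\\
\Psi[S]&=-(R+D^\top SD)^{-1}(B^\top S+D^\top SC),
\end{align*}
and consider the equation
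\begin{equation}\label{RE}
\dot S+\cA_\Psi S+Q+\Psi^\top R\Psi=0.
\end{equation}
With $\Psi=\Psi[S]$, this is the classical stochastic Riccati equation. Let $P\ge0$ be its solution with $P(T)=G$.

Let $\Delta=\{t=t_0<\dots<t_N=T\}$ be a partition. The {\it $\Delta$-outcome} of bounded gains $(\Psi,\Theta_1,\Theta_2)$ is the pair $(X,u)$ starting from $(t,\xi)$ that, on each $[t_k,t_{k+1})$, satisfies \eqref{state} with $\E_{t_k}$ in place of $\E_t$, and
\[
u=\Psi\,(X-\E_{t_k}[X])+\Theta_1(\E_{t_k}[X]-\E[X])+\Theta_2\E[X].
\]
The {\it continuous outcome} is defined in the same way, with $\E_{t_k}[X(s)]$ replaced by $X(s)$. The {\it re-planning times} are $t_1,\dots,t_N$ in the first case, and all points of $[t,T]$ in the second. The cost of an outcome is always computed from \eqref{cost}, with $\E_t$.

The solutions found in \cite[Sections 2--4]{WY} are the following.
\begin{itemize}
\item The pre-committed solution is the outcome of $(\Psi[P],\Theta_1[P],\Theta_2[P])$ for $N=1$.
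\item The na\"{\i}ve solution, along $\Delta$ or with continuous re-planning, is the corresponding outcome of the same gains.
\item The equilibrium solution is the outcome of $(\Psi[S^\dag],\Theta_1[S^\dag],\Theta_2[S^\dag])$, where $S^\dag\ge0$ is determined by
\begin{equation}\label{Sdag}
S^\dag(r)=\cL_0\big[\Theta_1[S^\dag],S^\dag\big](r)\quad\text{at every re-planning time }r,
\end{equation}
together with, in the case of a partition, the classical Riccati equation on each $(t_{k-1},t_k]$.
\end{itemize}
In the notation of \cite{WY}, $(\cR_1[P],\cR_2[P])=(\Pi,\Phi)$. For the $N$-player game $S^\dag=P_\Delta$, and in the continuous case $(S^\dag,\cR_1[S^\dag],\cR_2[S^\dag])=(\Gamma,\bar\Gamma,\tilde\Gamma)$. The word ``equilibrium'' always refers to this solution. We write $\h J,J^\dag$ for the costs under continuous re-planning, and $\h J_\Delta,J^\dag_\Delta$ for those along $\Delta$.

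\subsection{Comparison of the Regrets}

Our comparison theorem needs one more condition.

\medskip
\noindent{\bf(H3)} $\cR_0[P]\ge P$ on $[0,T]$.
\medskip

If $\bar A=\bar C=0$, then $P$ solves the equation defining $\cR_0[P]$, so (H3) holds with equality. The condition involves neither $\bar Q,\bar G$ nor the expectation terms.

\begin{theorem}\label{thm:comp}
Let {\rm(H1)--(H3)} hold with $\alpha>1/2$. Then at every initial pair,
\begin{equation}\label{main}
0\le J^\dag-J^*\le\frac{2\alpha}{2\alpha-1}\,(\h J-J^*),
\end{equation}
and the same is true along every partition. If $\alpha=1$ and $\Delta$ has $N$ intervals, then
\begin{equation}\label{mainN}
0\le J^\dag_\Delta-J^*\le\Big(2-\frac2N\Big)(\h J_\Delta-J^*).
\end{equation}
\end{theorem}

The initial pair is arbitrary, so the theorem applies to the criterion of each of the controller's successive selves.

\begin{theorem}\label{thm:sharp}
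Consider the problems satisfying {\rm(H1)--(H2)} with $\bar A=\bar C=0$ and no expectation terms.
\begin{enumerate}
\item[\rm(a)] For $\alpha\in(1/2,1]$, the constant in \eqref{main} cannot be lowered. For $\alpha\in(0,1/2]$, no finite constant can replace it.
\item[\rm(b)] For $\alpha=1$ and each $N\ge2$, the constant in \eqref{mainN} cannot be lowered.
\item[\rm(c)] For $\alpha=1$, the constant $2$ in \eqref{main} is already sharp for $n=m=1$ and constant coefficients. In that class, $\h J/J^\dag$ is unbounded.
\end{enumerate}
\end{theorem}

A loss from sophistication does not require specially chosen coefficients. In the simplest model it occurs whenever the time-inconsistency is weak.

\begin{proposition}\label{prop:small}
Let $n=m=1$ and $(t,\xi)=(0,1)$. Suppose that the coefficients are constant, $BC\ne0$, $D=\bar A=\bar C=0$, and there are no expectation terms. Let $\bar Q,\bar G\ge0$ be not both zero, and replace them by $\beta\bar Q,\beta\bar G$. Then there is $\gamma>0$ such that $J^\dag-\h J=\gamma\beta^3+O(\beta^4)$ as $\beta\downarrow0$.
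\end{proposition}

The proof is in Appendix (A2).

\subsection{Attainable Costs}

If $\bar A$ or $\bar C$ is nonzero, re-planning changes the dynamics, and $J^*$ need not be the smallest of the three costs. The next theorem covers all cases.

\begin{theorem}\label{thm:cone}
For each class below, consider all problems satisfying {\rm(H1)--(H2)} with $\alpha=1$, over all dimensions, horizons and initial pairs. The closure of the set of triples $(J^*,\h J,J^\dag)$ is the subset of $[0,\infty)^3$ given in the last column.
\begin{center}\upshape
\begin{tabular}{llll}
\hline
&$\E_t$ may appear in&Restriction&Closure\\ \hline
(a)&neither&$\bar A,\bar C,\bar Q,\bar G=0$&$J^*=\h J=J^\dag$\rule{0pt}{2.8ex}\\
(b)&the cost&$\bar A,\bar C=0$&$J^*\le J^\dag\le2\h J-J^*$\\
(c)&the dynamics&$\bar Q,\bar G=0$&$J^\dag\le\h J$\\
(d)&both&none&all of $[0,\infty)^3$\\ \hline
\end{tabular}
\end{center}
The four closures are unchanged if the expectation terms are required to vanish.
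\end{theorem}

\section{Reduction to Deterministic Problems}\label{sec:red}

For matrix functions $M_1,M_2$, write
\[
\cV(M_1,M_2)=\E\ip{M_1(t)(\xi-\E[\xi])}{\xi-\E[\xi]}+\ip{M_2(t)\E[\xi]}{\E[\xi]}.
\]
The next lemma is a version of \cite[Lemma 2.2]{WY} and \cite[Lemma 2.4]{Yong17}. It is proved in Appendix (A1).

\begin{lemma}\label{lem:rep}
Let $(\Psi,\Theta_1,\Theta_2)$ be bounded gains. Let $S$ satisfy $S(r)=\cL_0[\Theta_1,S](r)$ at every re-planning time and, in the case of a partition, \eqref{RE} on each $(t_{k-1},t_k]$. These linear equations have a unique solution, $S\ge0$, and the cost of the outcome is $\cV(\cL_1[\Theta_1,S],\cL_2[\Theta_2,S])$.
\end{lemma}

For the equilibrium gains, this $S$ is $S^\dag$. For the na\"{\i}ve gains we call it $\h S$; it equals $P$ when $N=1$. Hence
\begin{equation}\label{costs}
\begin{gathered}
J^*=\cV(\cR_1[P],\cR_2[P]),\qquad J^\dag=\cV(\cR_1[S^\dag],\cR_2[S^\dag]),\\
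\h J=\cV\big(\cL_1[\Theta_1[P],\h S],\ \cL_2[\Theta_2[P],\h S]\big).
\end{gathered}
\end{equation}
Here and in Section \ref{sec:proof}, we drop the subscript $\Delta$ from formulas valid in both cases.

Given $i\in\{0,1,2\}$, a point $(r,x)\in[t,T]\times\R^n$ and a deterministic control $v\in L^2([r,T];\R^m)$, consider the system
\begin{equation}\label{det}
\dot\phi=A_i\phi+Bv,\qquad\phi(r)=x,\qquad z=C_i\phi+Dv.
\end{equation}
The systems for $i=0$ and $i=1$ are the same. We call $z$ the {\it output}, and put
\[
[z]_S=\int_r^T\ip{Sz}{z}ds,\qquad
F_i(v,S)=\int_r^T\big(\ip{Q_i\phi}{\phi}+\ip{Rv}{v}\big)ds+\ip{G_i\phi(T)}{\phi(T)}+[z]_S.
\]
We use two facts from deterministic LQ theory \cite[Chapter 6]{YZ}. If $v$ is generated by the feedback $v=\Theta\phi$, then $F_i(v,S)=\ip{\cL_i[\Theta,S](r)x}{x}$. If $S\ge0$, then $F_i(\cdot,S)$ has a unique minimizer, which is generated by $\Theta_i[S]$, and the minimum is $\ip{\cR_i[S](r)x}{x}$.

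Thus $S$ acts as a price of noise. The equilibrium controller optimizes with the price $S^\dag$ and pays $S^\dag$. The na\"{\i}ve controller optimizes with the price $P$ but pays $\h S$.

\begin{remark}
These facts also show directly that \eqref{Sdag} is solvable under (H2) in the continuous case. It is an ODE for $(S^\dag,\cR_1[S^\dag])$, locally Lipschitz where $R+D^\top S^\dag D$ is uniformly positive definite. On its interval of existence $S^\dag\ge0$, and $\alpha F_0\le F_1$ gives $\alpha S^\dag\le\cR_1[S^\dag]\le\cL_1[0,S^\dag]$. Gr\"onwall's inequality then excludes blow-up.
\end{remark}

From now on, let
\[
U=S^\dag-P,\qquad\h U=\h S-P.
\]

\begin{lemma}\label{lem:red}
If $c\ge0$ and $0\le U\le c\,\h U$ on $(t,T]$, then $0\le J^\dag-J^*\le c\,(\h J-J^*)$.
\end{lemma}

\begin{proof}
Let $i\in\{1,2\}$, and let $v$ minimize $F_i(\cdot,P)$ from $(t,x)$, with output $z$. Then
\[
F_i(v,P)\le\min F_i(\cdot,S^\dag)\le F_i(v,P)+[z]_U\le F_i(v,P)+c\,[z]_{\h U}.
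\]
Since $[z]_{\h U}=F_i(v,\h S)-F_i(v,P)$, at time $t$ we have
\[
0\le\cR_i[S^\dag]-\cR_i[P]\le c\,\big(\cL_i[\Theta_i[P],\h S]-\cR_i[P]\big).
\]
Now apply \eqref{costs}.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $V\in C([t,T];\mathbb S^n)$ and let $\Theta$ be bounded. Suppose that $\ip{V(r)x}{x}\ge[z]_V$ for all $(r,x)$, where $z$ is the output generated by $\Theta$ from $(r,x)$ for $i=1$. Then $V\ge0$.
\end{lemma}

\begin{proof}
There is a constant $K$ with $|z(s)|^2\le K|x|^2$. So the negative part $\mu(r)$ of the least eigenvalue of $V(r)$ satisfies $0\le\mu(r)\le K\int_r^T\mu(s)ds$. By Gr\"onwall's inequality, $\mu=0$.
\end{proof}

\section{Proof of the Comparison Theorem}\label{sec:proof}

Fix a re-planning time $r$ and $x\in\R^n$. Let
\[
v_0,\ \h v,\ v^\dag\quad\text{be the minimizers of}\quad F_0(\cdot,P),\ F_1(\cdot,P),\ F_1(\cdot,S^\dag),
\]
respectively, and let $\h z,z^\dag$ be the outputs of $\h v,v^\dag$. For $i=0,1$, let $\|v\|_i^2$ be the value of $F_i(v,P)$ for the initial point $(r,0)$. These are Hilbert norms, and (H2) gives $\|v\|_1^2\ge\alpha\|v\|_0^2$. Expanding at the minimizers,
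\begin{equation}\label{expand}
F_0(v,P)=F_0(v_0,P)+\|v-v_0\|_0^2,\qquad F_1(v,P)=F_1(\h v,P)+\|v-\h v\|_1^2.
\end{equation}
Put $\pi=\ip{(\cR_0[P]-P)(r)x}{x}$, which is nonnegative by (H3). Since $r$ is a re-planning time, $\ip{S^\dag(r)x}{x}=F_0(v^\dag,S^\dag)$ and $\ip{\h S(r)x}{x}=F_0(\h v,\h S)$. Therefore
\begin{align}
\ip{U(r)x}{x}&=\pi+\|v^\dag-v_0\|_0^2+[z^\dag]_U,\label{U}\\
\ip{\h U(r)x}{x}&=\pi+\|\h v-v_0\|_0^2+[\h z]_{\h U}.\label{hU}
\end{align}
The next lemma bounds \eqref{U} in terms of the na\"{\i}ve trajectory alone. The control $v^\dag$ may be farther from $v_0$ than $\h v$ is, but it departs from $\h v$ only in return for a saving in $[z]_U$.

\begin{lemma}\label{lem:key}
Suppose that $U\ge0$ on $(r,T]$. Let $\lambda>1$ and $\ell=\lambda/(\alpha(\lambda-1))$. Then
\begin{equation}\label{key}
\ip{U(r)x}{x}\le\pi+\lambda\|\h v-v_0\|_0^2+\frac{\ell^2}{4(\ell-1)}\,[\h z]_U.
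\end{equation}
\end{lemma}

\begin{proof}
By \eqref{expand}, $v^\dag$ minimizes $v\mapsto\|v-\h v\|_1^2+[z]_U$. The derivative at $v^\dag$ in the direction $\h v-v^\dag$ vanishes, so
\[
\|v^\dag-\h v\|_1^2=\int_r^T\ip{Uz^\dag}{\h z-z^\dag}ds.
\]
Put $a=\|\h v-v_0\|_0$, $d=\|v^\dag-\h v\|_0$, $b=[z^\dag]_U^{1/2}$ and $\h b=[\h z]_U^{1/2}$. The Cauchy--Schwarz inequality gives $\alpha d^2\le b\,\h b-b^2$. Since $\ell>1$,
\begin{align*}
\|v^\dag-v_0\|_0^2+b^2&\le(a+d)^2+b^2\le\lambda a^2+\frac{\lambda}{\lambda-1}\,d^2+b^2\\
&\le\lambda a^2+\ell\,b\,\h b-(\ell-1)b^2\le\lambda a^2+\frac{\ell^2}{4(\ell-1)}\,\h b^{\,2}.
\end{align*}
Insert this into \eqref{U}.
\end{proof}

\noindent{\bf Continuous re-planning.}
By \eqref{U} and Lemma \ref{lem:pos} with $\Theta=\Theta_1[S^\dag]$, we have $U\ge0$. Take $\lambda=2\alpha/(2\alpha-1)$. Then $\ell=2$, and the last coefficient in \eqref{key} equals $1$. Subtracting \eqref{key} from $\lambda$ times \eqref{hU} gives
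\[
\ip{(\lambda\h U-U)(r)x}{x}\ge(\lambda-1)\pi+[\h z]_{\lambda\h U-U}.
\]
Lemma \ref{lem:pos} with $\Theta=\Theta_1[P]$ yields $U\le\lambda\h U$, and Lemma \ref{lem:red} gives \eqref{main}.

\medskip
\noindent{\bf Re-planning along a partition.}
Let $I_j=(t_{N-j-1},t_{N-j}]$ for $0\le j\le N-1$. For $S\ge0$, the gain $\Psi[S]$ minimizes $\cA_\Psi S+\Psi^\top R\Psi$ in the matrix order. So on each $I_j$,
\[
\cA_{\Psi[S^\dag]}U\le-\dot U\le\cA_{\Psi[P]}U,\qquad-\dot{\h U}=\cA_{\Psi[P]}\h U.
\]
By the comparison principle for Lyapunov equations, a function $V$ with $\dot V+\cA_\Psi V\le0$ and a nonnegative terminal value is nonnegative. We apply this to $V=U$ and to $V=c\,\h U-U$. It follows that if $0\le U\le c\,\h U$ holds at the right endpoint of $I_j$, then it holds on $I_j$.

Let $\alpha=1$ and $c_j=2j/(j+1)$. We claim that
\begin{equation}\label{ind}
\h U\ge0\quad\text{and}\quad0\le U\le c_j\h U\qquad\text{on }I_j.
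\end{equation}
On $I_0$ we have $U=\h U=0$. Thus $v^\dag=\h v$ for $r=t_{N-1}$, and \eqref{U}--\eqref{hU} give $U(r)=\h U(r)\ge0$. This proves \eqref{ind} for $j=0,1$.

Let $j\ge2$, suppose that \eqref{ind} holds for smaller indices, and take $r=t_{N-j}$. Then $0\le U\le c_{j-1}\h U$ on $(r,T]$, and $U(r)\ge0$ by \eqref{U}. For $\lambda=c_j$ we have $\ell=2j/(j-1)$, so
\[
\frac{\ell^2}{4(\ell-1)}=\frac{j^2}{j^2-1}=\frac{c_j}{c_{j-1}}.
\]
Hence \eqref{key} and \eqref{hU} give
\[
\ip{U(r)x}{x}\le\pi+c_j\|\h v-v_0\|_0^2+c_j[\h z]_{\h U}\le c_j\ip{\h U(r)x}{x}.
\]
This proves \eqref{ind}. Since $c_{N-1}=2-2/N$, Lemma \ref{lem:red} gives \eqref{mainN}.

For general $\alpha>1/2$, the same induction works with every $c_j$ replaced by $\lambda=2\alpha/(2\alpha-1)$, because then $\ell=2$. Theorem \ref{thm:comp} is proved. \qed

\section{Sharpness and Attainable Costs}\label{sec:sharp}

In all examples $t=0$, and the coefficients not mentioned are zero. In particular there are no expectation terms, so the indices $1$ and $2$ coincide.

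\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent{\bf A chain of decisions.}
Let $T=N\ge2$ and $m=1$. For $1\le j\le N$, call $(N-j,N-j+1]$ {\it stage $j$}. The state consists of the blocks $(x_j,y_j)\in\R^2$, $1\le j\le N-1$, and a block $x_N\in\R$. Let $e_j$ be the unit vector of the coordinate $x_j$, and take $\xi=e_N$. The dynamics are
\begin{align*}
&dx_{N-1}=x_N\,dW&&\text{on stage }N,\\
&dy_j=u\,ds,\qquad dx_{j-1}=(p_jx_j-q_ju)\,dW&&\text{on stage }j\le N-1,
\end{align*}
where $p_j,q_j$ are constants and the last equation is absent for $j=1$. All other coordinates stay constant. For $\varepsilon>0$, the cost is
\[
\E\Big[\varepsilon\int_t^Tu^2ds+\sum_{j=1}^{N-1}\Big(y_j(T)^2-(1-\alpha)\big(\E_t[y_j(T)]\big)^2+\alpha\big(\E_t[\varepsilon y_j(T)-\varepsilon^{-1}x_j(T)]\big)^2\Big)\Big].
\]
Assumption (H2) holds with the given $\alpha$. The following computation applies both to continuous re-planning and to $\Delta=\{0,1,\dots,N\}$.

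On stage $j$ we have $A=0$, the range of $B$ lies in block $j$, and $C$ vanishes on the other blocks. So the gains formed from block diagonal matrices vanish on the other blocks too. The terminal weights are block diagonal. Hence all the solutions of the matrix equations are block diagonal, and only their $j$-th block varies during stage $j$. Moreover $Pe_j=0$, since the zero control costs nothing from $e_j$ in the problem without mean-field terms.

Put $g_j=\ip{S^\dag(N-j)e_j}{e_j}$ and $\h g_j=\ip{\h S(N-j)e_j}{e_j}$ for $1\le j\le N-1$, and $g_0=\h g_0=0$. From $(0,e_N)$ the minimizers in \eqref{det} vanish, and the output is $e_{N-1}$ on stage $N$ and zero afterwards. By \eqref{costs},
\begin{equation}\label{triple}
(J^*,\h J,J^\dag)=(0,\h g_{N-1},g_{N-1}).
\end{equation}
From $(N-j,e_j)$, the controls $\h v$ and $v^\dag$ vanish after stage $j$. On that stage they minimize
\[
\int\big(\varepsilon v^2+g\,(p_j-q_jv)^2\big)ds+\alpha\bar v^2+\alpha(\varepsilon\bar v-\varepsilon^{-1})^2,\qquad\bar v=\int v\,ds,
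\]
with $g=0$ and $g=g_{j-1}$, respectively. By Jensen's inequality the minimizer is constant, and it equals
\[
\frac{\alpha+gp_jq_j}{\alpha+\varepsilon+\alpha\varepsilon^2+gq_j^2}.
\]
Furthermore $g_j=F_0(v^\dag,S^\dag)=(1+\varepsilon)(v^\dag)^2+g_{j-1}(p_j-q_jv^\dag)^2$, and likewise for $\h g_j$. Letting $\varepsilon\to0$ and keeping the same names for the limits, we obtain
\begin{equation}\label{rec}
v_j=\frac{\alpha+g_{j-1}p_jq_j}{\alpha+g_{j-1}q_j^2},\qquad g_j=v_j^2+g_{j-1}(p_j-q_jv_j)^2,\qquad\h g_j=1+\h g_{j-1}(p_j-q_j)^2.
\end{equation}

\noindent{\bf Part (b).}
Take $\alpha=1$, $q_j=(j(j-1))^{-1/2}$ and $p_j=jq_j$ for $j\ge2$. Induction in \eqref{rec} gives
\[
v_j=\frac{2j}{j+1},\qquad g_j=\frac{4j^2+j(j-1)^2}{(j+1)^2}=j,\qquad\h g_j=\frac{j+1}{2}.
\]
So the triple \eqref{triple} tends to $(0,N/2,N-1)$, and the ratio of the regrets tends to $2-2/N$.

\medskip
\noindent{\bf Part (a).}
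Take $p_j=1$ and $q_j=h\in(0,1)$, and put $\gamma_j=hg_j$. By \eqref{rec},
\[
h\,\h g_j\le\frac1{2-h},\qquad v_j=\frac{\alpha+\gamma_{j-1}}{\alpha+h\gamma_{j-1}}\ge1,\qquad\gamma_j-\gamma_{j-1}\ge hv_j(v_j-2\gamma_{j-1}).
\]
Fix $L>0$ with $(2\alpha-1)L<\alpha$. The function $1+\gamma/\alpha-2\gamma$ has a positive minimum on $[0,L]$. For small $h$, so does $(\alpha+\gamma)/(\alpha+h\gamma)-2\gamma$. Thus $\gamma_j$ increases by at least a fixed amount until it exceeds $L$. For a suitable $N$ we therefore have $g_{N-1}/\h g_{N-1}>(2-h)L$. If $\alpha>1/2$, this lower bound can be made arbitrarily close to $2\alpha/(2\alpha-1)$. If $\alpha\le1/2$, it can be made arbitrarily large.

\medskip
\noindent{\bf Part (c).}
For $\theta\in\{0,2\}$ and $\kappa\ge4$, take $\xi=1$ and
\[
dX=\Big(\frac{\theta-\kappa}{2}X+u\Big)ds+\sqrt\kappa\,X\,dW,\qquad
J=\E\Big[\int_t^T\big(u^2+\kappa(\E_t[X])^2\big)ds+(\E_t[X(T)])^2\Big].
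\]
Here $P=0$. Put $\Pi=\cR_1[0]$, $\h H=\cL_1[-\Pi,\h S]-\h S$ and $H=\cR_1[S^\dag]-S^\dag$. Then
\[
-\dot{\h S}=(\theta-2\Pi)\h S+\Pi^2,\qquad-\dot S^\dag=\theta S^\dag-(S^\dag)^2+H^2,\qquad\h S(T)=S^\dag(T)=0.
\]
Each of $f=\Pi,\h H,H$ solves
\[
-\dot f=\kappa(1-f)+(\theta-q)f,\qquad f(T)=1,
\]
with $q=\Pi$, $2\Pi$ and $2\cR_1[S^\dag]$, respectively. Since $q\ge0$ and $\kappa\ge2\theta$, we have $0\le f\le2$. This gives $0\le S^\dag\le4$, then $q\le12$, and finally $|f-1|\le24/\kappa$. As $\kappa\to\infty$, it follows that
\[
(J^*,\h J,J^\dag)=(\Pi,\ \h S+\h H,\ S^\dag+H)(0)\longrightarrow\big(1,\ 1+\h g(T),\ 1+g(T)\big),
\]
where $\h g'=1+(\theta-2)\h g$, $g'=1+\theta g-g^2$ and $\h g(0)=g(0)=0$.

For $\theta=0$, the limiting ratio of the regrets is
\[
\frac{g(T)}{\h g(T)}=\frac{\tanh T}{(1-e^{-2T})/2}=\frac{2}{1+e^{-2T}},
\]
which tends to $2$ as $T\to\infty$. For $\theta=2$, we have $\h g(T)=T$ and $g(T)\le1+\sqrt2$, so $\h J/J^\dag$ is unbounded. \qed

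\subsection{Proof of Theorem \ref{thm:cone}}

\noindent{\bf The constraints hold.}
All costs are nonnegative by \eqref{costs}. Case (b) is Theorem \ref{thm:comp}. In case (a), $\cR_1[P]=P$ and $\Theta_1[P]=\Psi[P]$. Hence $\h S=P$ and $\h J=J^*$, and then $J^\dag=J^*$ by (b).

In case (c), $F_0=F_1$, so $\ip{S^\dag(r)x}{x}=\min F_1(\cdot,S^\dag)$. Therefore
\[
\ip{(\h S-S^\dag)(r)x}{x}\ge F_1(\h v,\h S)-F_1(\h v,S^\dag)=[\h z]_{\h S-S^\dag}.
\]
Lemma \ref{lem:pos} gives $\h S\ge S^\dag$. Thus $\cR_i[S^\dag]\le\cL_i[\Theta_i[P],S^\dag]\le\cL_i[\Theta_i[P],\h S]$ for $i=1,2$, and $J^\dag\le\h J$.

\medskip
\noindent{\bf There are no other constraints.}
Scaling $\xi$ scales the triple. Triples also add under direct sums of problems, after the shorter horizon is extended by zero coefficients and $R=I$. So it suffices to approach the extreme rays of each cone. Any classical LQ problem with a positive value gives $(1,1,1)$, which settles (a).

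The cone in (b) is generated by $(1,1,1)$, $(0,1,2)$ and $(0,1,0)$. The second ray is obtained from the triples $(0,N/2,N-1)$ as $N\to\infty$. The third is obtained from the scalar example with $\theta=2$ as $T\to\infty$.

The cone in (c) is generated by $(1,0,0)$, $(0,1,1)$ and $(0,1,0)$. Take $n=m=1$, $T=\xi=G=R=1$, $A=-\bar A=a$ and $\bar C=c\ge1$. If $B=0$, then
\[
J^*=1+c^2\int_0^1e^{2a(1-s)}ds,\qquad\h J=J^\dag=e^{c^2}.
\]
Letting $a\to\infty$ gives the first ray, and letting $c\to\infty$ with $a=0$ gives the second. If $B=1$ and $a=0$, then $P\le1$ and, with $\Pi=\cR_1[P]$,
\[
-\dot\Pi=c^2P-\Pi^2,\qquad-\dot S^\dag=c^2S^\dag-(S^\dag)^2,\qquad-\dot{\h S}=(c^2-2\Pi)\h S+\Pi^2,
\]
all with terminal value $1$. Hence $\Pi\le c$, and so $J^*\le c$, $J^\dag\le c^2$ and $\h J\ge e^{c^2-2c}$. Letting $c\to\infty$ gives the third ray.

For (d), only $(0,0,1)$ remains. Take $T=3$ and the state $(x_0,x,w)$ starting from $(1,0,0)$, with
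\[
dx=x_0\,dW\ \text{ on }[0,1],\qquad dx=u\,ds,\ \ dw=u\,dW\ \text{ on }[1,2],\qquad dw=a(w-\E_t[w])ds\ \text{ on }[2,3].
\]
The cost is $\E\big[\int_t^3u^2ds+w(3)^2+(\E_t[x(3)])^2\big]$. The zero control gives $J^*=0$. The solutions of the matrix equations are diagonal. On $[1,2]$, the $w$-entry of $P$ is $e^{2a}$, while those of $\h S$ and $S^\dag$ are $1$.

Start \eqref{det} from $(0,1,0)$ at time $1$. If the $w$-entry of the price is $\sigma$, then $F_1$ is minimized by $v=-1/(2+\sigma)$ on $[1,2]$. For both controllers the resulting value of $F_0$ is $2v^2$. This is the $x$-entry of $\h S$ or $S^\dag$ on $[0,1]$, and hence the cost. So
\[
\h J=\frac{2}{(2+e^{2a})^2},\qquad J^\dag=\frac29.
\]
Letting $a\to\infty$ finishes the proof. \qed

\begin{remark}\label{rem:random}
Inequality \eqref{mainN} fails for random coefficients, with any constant. The na\"{\i}ve and equilibrium solutions along a partition are then defined directly, by successive optimization and by backward induction. Let $\Delta=\{0,1,3,4\}$, $\Lambda=\{W(3)>W(2)\}$, $x_0\equiv1$ and $x(0)=0$. On the four successive unit intervals let
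\[
dx=x_0\,dW,\qquad dx=u\,ds,\qquad dx=0,\qquad dx=L\mathbf 1_\Lambda u\,ds.
\]
The cost is $\E[\int_t^4u^2ds+(\E_t[x(4)])^2]$, so $J^*=0$.

The last player uses $u=-L\mathbf 1_\Lambda x(3)/(1+L^2)$. This gives $\E_2[x(4)]=\rho\,x(2)$ at a conditional control cost $\nu\,x(2)^2$, where $\rho\to1/2$ and $\nu\to0$ as $L\to\infty$. On $[1,2]$, the na\"{\i}ve player uses $u=-x(1)/(2+L^2/2)$, and the equilibrium player uses $u=-(\rho^2+\nu)x(1)/(1+\rho^2+\nu)$. In both cases $\E[x(4)]=0$. Hence $\h J_\Delta\to0$, while $J^\dag_\Delta\to1/25$.
\end{remark}

\section{Conclusions}

For deterministic coefficients and nonnegative weights, the position of the conditional expectation decides what sophistication is worth. If it appears only in the dynamics, sophistication never hurts. If it appears only in the cost, sophistication can hurt, but at most doubles the regret. If it appears in both, there is no bound without a further condition such as (H3). In all three cases the gain from sophistication can be arbitrarily large.

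Two questions are left open.
\begin{itemize}
\item Theorem \ref{thm:cone} allows time-varying coefficients and any dimension. Which triples are attainable with constant coefficients, or in a fixed dimension?
\item Our proof uses the quadratic structure, and Remark \ref{rem:random} shows that convexity alone is not enough. Does a bound like \eqref{two} hold for deterministic coefficients and a general convex penalty on $\E_t[X]$?
\end{itemize}

\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{lem:rep}}

Existence, uniqueness and nonnegativity of $S$ are standard properties of Lyapunov equations. For a partition, they are applied backwards one interval at a time.

Consider a partition, and put $\Theta_0=\Theta_1$ and $M_i=\cL_i[\Theta_i,S]$. On $[t_k,t_{k+1}]$, split $X$ into
\[
X^\circ=X-\E_{t_k}[X],\qquad Y_0=\E_{t_k}[X]-\E_t[X],\qquad Y_1=\E_t[X]-\E[X],\qquad Y_2=\E[X].
\]
These four components are orthogonal in $L^2$, also after multiplication by deterministic matrices. With $z_i=(C_i+D\Theta_i)Y_i$, they satisfy
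\[
\dot Y_i=(A_i+B\Theta_i)Y_i,\qquad dX^\circ=(A+B\Psi)X^\circ ds+\Big((C+D\Psi)X^\circ+\sum_{i=0}^2z_i\Big)dW.
\]
Let $V_k=\E\big[\ip{SX^\circ}{X^\circ}+\sum_i\ip{M_iY_i}{Y_i}\big]$. We apply It\^o's formula and use \eqref{Lya} and \eqref{RE}. The terms $\E\ip{Sz_i}{z_i}$ cancel, and
\[
-\dot V_k=\E\Big[\ip{(Q+\Psi^\top R\Psi)X^\circ}{X^\circ}+\sum_{i=0}^2\ip{(Q_i+\Theta_i^\top R\Theta_i)Y_i}{Y_i}\Big].
\]
By orthogonality, this is the expected running cost in \eqref{cost}.

At $t_{k+1}$ we have $S=M_0$. On the next interval, $X^\circ$ starts from zero and $Y_0$ starts from the old value of $X^\circ+Y_0$. Hence $V_k(t_{k+1})=V_{k+1}(t_{k+1})$. Finally, $V_{N-1}(T)$ is the expected terminal cost, and $V_0(t)=\cV(M_1,M_2)$. Integrating over $[t,T]$ gives the result.

For the continuous outcome, the same computation applies on the single interval $[t,T]$. There $X^\circ=X-\E_t[X]$ and $Y_0=0$, and $(A_1,C_1,\Theta_1)$ replaces $(A,C,\Psi)$. \qed

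\subsection*{A2: Proof of Proposition \ref{prop:small}}

Put $k=B^2/R>0$, $\Pi=\cR_1[P]$ and $a=2A-2k\Pi$. Let
\[
Z=\Pi-P,\qquad V=\cR_1[S^\dag]-\Pi,\qquad\h V=\cL_1[\Theta_1[P],\h S]-\Pi,
\]
so that $J^\dag-\h J=V(0)-\h V(0)$. Subtracting the defining equations gives
\begin{gather*}
-\dot Z=(2A-2kP-kZ)Z+\beta\bar Q,\qquad Z(T)=\beta\bar G,\\
-\dot U=(a+C^2-2kV)U+k(Z+V)^2,\qquad-\dot V=aV-kV^2+C^2U,\\
-\dot{\h U}=(a+C^2)\h U+kZ^2,\qquad-\dot{\h V}=a\h V+C^2\h U,
\end{gather*}
where $U,V,\h U,\h V$ vanish at $T$.

All five functions vanish for $\beta=0$ and depend smoothly on $\beta$ near $0$. The first three equations give, in turn and uniformly in time,
\[
Z=\beta Z_1+O(\beta^2),\qquad U=\beta^2U_2+O(\beta^3),\qquad V=\beta^2V_2+O(\beta^3).
\]
Here $Z_1,U_2,V_2$ solve linear backward equations with sources $\bar Q$, $kZ_1^2$, $C^2U_2$ and terminal values $\bar G,0,0$. So they are strictly positive on $[0,T)$. Moreover,
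\begin{align*}
-\tfrac{d}{ds}(U-\h U)&=(a+C^2)(U-\h U)+2kZ_1V_2\,\beta^3+O(\beta^4),\\
-\tfrac{d}{ds}(V-\h V)&=a(V-\h V)+C^2(U-\h U)+O(\beta^4).
\end{align*}
By variation of constants, $V(0)-\h V(0)=\gamma\beta^3+O(\beta^4)$ with $\gamma>0$. \qed

\end{document}
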